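# Mean curvature, dimension, and the geometric ergodicity of hybrid samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid sampler which applies a random-walk Metropolis step to one randomly chosen coordinate of $\mathbf R^k$ is known to be geometrically ergodic under conditions on all the principal curvatures of the contours of its target. We ask whether it is enough to control their sum, the mean curvature. We consider bounded positive $C^2$ densities $\pi$ which, in the tails, decrease along rays and have $|\nabla\log\pi|$ bounded away from zero. The increment densities are bounded, and bounded below near the origin.

In this setting, we prove that bounded mean curvature guarantees geometric ergodicity if and only if $k\le 8$. For each $k\ge9$ we construct a smooth target with $\log\pi(x)\sim-|x|^2/2$ and mean curvature tending to zero, for which the sampler fails to be geometrically ergodic in every orthonormal coordinate system. For the full-dimensional Metropolis algorithm, bounded mean curvature suffices in all dimensions. The threshold is that of the Bernstein problem for minimal surfaces.

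## 1. Introduction.

A Metropolis algorithm converges geometrically only if it can find its way in from the tails of the target. Whether it can do so depends on the shape of the contours there, and curvature conditions have been used to control this since Roberts and Tweedie (1996). Roberts and Rosenthal (1998) carried them over to *hybrid samplers*, which move one coordinate at a time. Their condition restricts the curvature of a contour in every tangent direction. It leaves open how much of this information the sampler needs.

In this paper, we keep only the mean curvature, and find that the outcome depends on the dimension. Under the tail and proposal conditions of Section 2, bounded mean curvature makes the hybrid sampler geometrically ergodic in up to eight dimensions. From nine dimensions on, even vanishing mean curvature does not. The full-dimensional algorithm has no such threshold.

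The explanation is that contours of bounded mean curvature look like area-minimising surfaces when magnified. In low dimensions such surfaces are smooth, so that some coordinate axis crosses them. In high dimensions they can be cones, with every coordinate axis on the side of lower density.

## 2. Preliminaries.

Throughout, $k\ge2$, and $\pi=e^{-U}$ is a bounded positive $C^2$ probability density on $\mathbf R^k$. Open balls are written $B(x,r)$, and $B_r=B(0,r)$.

Let $\mathbf R^k=\mathcal X_1\oplus\dots\oplus\mathcal X_b$ be a splitting into blocks of coordinates. Let $q_i$ be a bounded symmetric density on $\mathcal X_i$, and assume that for some $\epsilon_0,\delta>0$,
$$q_i(z)\ge\epsilon_0\quad\text{for }|z|\le\delta,\qquad 1\le i\le b. \tag{1}$$
The kernel $P_i$ proposes $x+z$, with $z$ drawn from $q_i$, and accepts with probability $\min(1,\pi(x+z)/\pi(x))$. Set $P=\frac1b(P_1+\dots+P_b)$. For $b=k$ this is the *random-scan hybrid sampler* $P_{RS}$, and for $b=1$ it is the *full-dimensional Metropolis algorithm* $P_M$. These chains are irreducible and aperiodic, and bounded sets are small for them (cf. Roberts and Rosenthal, 1998, Lemma 4).

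The chain is *geometrically ergodic* if there is $\rho<1$ with $\|P^n(x,\cdot)-\pi\|_{\rm var}=O(\rho^n)$ for $\pi$-almost every $x$. Our positive results give the stronger conclusion that, for some $M<\infty$ and $\rho<1$,
$$\|P^n(x,\cdot)-\pi\|_{\rm var}\le M\,\pi(x)^{-1/2}\rho^n,\qquad x\in\mathbf R^k,\ n\ge1. \tag{2}$$

We use two tail conditions:
$$\liminf_{|x|\to\infty}|\nabla U(x)|>0, \tag{3}$$
$$x\cdot\nabla U(x)\ge0\quad\text{for all sufficiently large }|x|. \tag{4}$$
Under (3), the contours far from the origin are $C^2$ hypersurfaces with unit normal $\mathbf n=\nabla U/|\nabla U|$. Let $\kappa(x)$ be the largest absolute value of a principal curvature of the contour through $x$. The sum of the principal curvatures is the *mean curvature*
$$H(x)=\operatorname{div}\mathbf n(x).$$
We shall consider each of the regularity conditions
$$\limsup_{|x|\to\infty}\kappa(x)<\infty, \tag{5}$$
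$$\limsup_{|x|\to\infty}\big|\nabla\log|\nabla U(x)|\big|<\infty, \tag{6}$$
$$\limsup_{|x|\to\infty}|H(x)|<\infty. \tag{7}$$
Clearly (5) implies (7). For $k\ge3$, condition (7) allows large curvatures of opposite signs to cancel.

Roberts and Rosenthal (1998, Theorem 5) proved that $P_{RS}$ is geometrically ergodic if (3) and (6) hold, $\kappa(x)\to0$, and two further integral conditions are met. Fort et al. (2003) gave other sufficient conditions, phrased through ratios of $\pi$ along the coordinate axes. For $P_M$, Jarner and Hansen (2000) treated super-exponential targets whose normal stays at a uniformly acute angle to the radius. Recent quantitative work assumes log-concavity (Secchi and Zanella, 2025), or bounds the whole Hessian of $U$ in terms of its gradient (Power, 2026). We know of no criterion for either sampler in terms of $H$.

Two questions arise. Are the hypotheses on $\kappa$ and on $|\nabla U|$ both needed? And can $\kappa$ be replaced by $H$? In Section 3 we show that, given (3), either (5) or (6) suffices alone. The second question must therefore be posed without (6), and Sections 4 and 5 answer it in that form.

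## 3. A descent condition.

The drift function $\pi^{-d}$ is awkward here, since our hypotheses say little about long proposals. We instead work with the following property of short ones.

**Definition.** The sampler $P$ has the *descent property* if there are $R<\infty$ and $r>0$ such that, whenever $|x|>R$, some $w\in\mathcal X_1\cup\dots\cup\mathcal X_b$ with $|w|+r\le\delta$ satisfies
$$U<U(x)\quad\text{on }B(x+w,r).$$

**Proposition 1.** *If (3) holds and $P$ has the descent property, then $P$ satisfies (2).*

The proof is a path argument in the manner of Diaconis and Stroock (1991). Since $P$ may have singular transitions, we carry it out on every coordinate flat.

**Proof.** Enlarge $R$ so that $|\nabla U|\ge a>0$ for $|x|\ge R-\delta$, and let $C=\overline{B_R}$. Following the field $-\mathbf n$ from $x$ to $C$ shows that
$$U(x)\ge\inf U+a(|x|-R). \tag{8}$$
Following $+\mathbf n$ for a distance $r/2$ shows that $U\le U(x)-c$ on $B(x+w,r/2)$, where $c=ar/2$. Hence, for $x\notin C$, the sets
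$$D_i(x)=\{z\in\mathcal X_i:\ |z|\le\delta,\ U(x+z)\le U(x)-c\},\qquad 1\le i\le b,$$
have Lebesgue measures summing to at least a constant $m>0$. Let $(Y_n)$ be the chain which chooses $z$ uniformly from their disjoint union and moves from $x$ to $x+z$. It is stopped on entering $C$.

A *flat* is a translate $F$ of $\bigoplus_{i\in S}\mathcal X_i$, where $S\subseteq\{1,\dots,b\}$. Let $\lambda_F$ be Lebesgue measure on $F$, or unit mass if $F$ is a point, and write $L^2(F)=L^2(\pi\lambda_F)$. Below, $A$ denotes finite constants which do not depend on $F$, $x$ or $n$. By (8), $\int\pi\,d\lambda_F\le A$.

*Step 1.* Let $\sigma$ be the first time that $Y_n\notin F\setminus C$. We claim that for measurable $h\ge0$,
$$\int \mathbf E_x[h(Y_n);\,n<\sigma]\,\lambda_F(dx)\le A(n+1)^{2k}\int h\,d\lambda_F. \tag{9}$$
On $\{n<\sigma\}$, only blocks in $S$ have moved. Split this event according to the set $S'$ of blocks which have moved by time $n$, and the last times $t_i\le n$ at which they did so. There are at most $(n+1)^k$ cases.

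In each case, block $i\in S'$ of $Y_n$ is the value drawn at time $t_i$. Given the past, the chance of moving block $i$ at that time to a specified value has density at most $1/m$. Conditioning at the times $t_i$ in decreasing order therefore bounds the contribution of the case by
$$m^{-|S'|}\int_{\{z\in\oplus_{i\in S'}\mathcal X_i:\ |z|\le n\delta\}}h(x+z)\,dz .$$
The integral of this over $x\in F$ is at most $A(n+1)^k\int h\,d\lambda_F$, which proves (9).

*Step 2.* Let $g\in L^2(F)$ vanish on $C$, and extend it by zero off $F$. Put
$$\Gamma(x)=\int P(x,dy)\,(g(y)-g(x))^2 .$$
The moves of $Y$ are always accepted by $P$, so (1) gives $\mathbf E_x(g(Y_1)-g(x))^2\le A\Gamma(x)$ for $x\notin C$. Since $U$ is bounded below, $\sigma$ is finite, and $g(Y_\sigma)=0$. Write $g(x)$ as a telescoping sum and apply Cauchy–Schwarz with weights $e^{cn/2}$. This gives
$$g(x)^2\le A\sum_{n\ge0}e^{cn/2}\,\mathbf E_x[\Gamma(Y_n);\,n<\sigma].$$
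Now $\pi(x)\le e^{-cn}\pi(Y_n)$ on $\{n<\sigma\}$. Hence, by (9),
$$\int g^2\pi\,d\lambda_F\le A\sum_{n\ge0}e^{-cn/2}(n+1)^{2k}\int\Gamma\pi\,d\lambda_F\le A\int\Gamma\pi\,d\lambda_F. \tag{10}$$

Let $P_F(x,dy)=P(x,dy)\mathbf 1_F(y)$. By detailed balance, $P_F$ is a self-adjoint contraction of $L^2(F)$, and
$$\langle g,(I-P_F)g\rangle\ge\tfrac12\int\Gamma\pi\,d\lambda_F.$$
So (10) gives $\langle g,P_Fg\rangle\le\gamma\|g\|^2$, with $\gamma\in(0,1)$ independent of $F$. Applying this to $|g|$ bounds $|\langle g,P_Fg\rangle|$ in the same way. Thus, if $\chi$ denotes multiplication by $\mathbf 1_{C^c}$, we have $\|\chi P_F\chi\|\le\gamma$, and so $\|(P_F\chi)^n\|\le\gamma^{n-1}$.

*Step 3.* For $i\notin S$, let $F'=F+\mathcal X_i$, and let $J$ be the part of $P$ which leads from $F$ to $F'\setminus F$. By Cauchy–Schwarz,
$$\pi(x)\,(Jg(x))^2\le(\sup q_i)\int_{\mathcal X_i}g(x+z)^2\pi(x+z)\,dz .$$
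So $J:L^2(F')\to L^2(F)$ has norm at most $A$.

Let $\tau\ge1$ be the first time that the chain $P$ visits $C$. Split $\{\tau>n\}$ according to the time, if any, at which each block first moves. This writes $\mathbf P_x(\tau>n)$ as a sum of at most $(n+1)^b$ terms
$$\big[(P_{F_0}\chi)^{n_0}\,J\chi\,(P_{F_1}\chi)^{n_1}\cdots J\chi\,(P_{F_l}\chi)^{n_l}\,\mathbf 1\big](x),$$
where $\{x\}=F_0\subset\dots\subset F_l$ are flats, $l\le b$, and $n_0+\dots+n_l=n-l$. The norm on $L^2(F_0)$ is $|g(x)|\pi(x)^{1/2}$. Therefore
$$\mathbf P_x(\tau>n)\le A\,\pi(x)^{-1/2}(n+1)^b\gamma^n,\qquad x\in\mathbf R^k .$$

Take $1<\beta<1/\gamma$. Let $V=1$ on $C$, and $V(x)=\mathbf E_x\beta^\tau$ elsewhere. Then $1\le V\le A\pi^{-1/2}$ and $PV\le\beta^{-1}V+A\mathbf 1_C$. Since $C$ is small, (2) follows from Meyn and Tweedie (1993, Theorem 15.0.1). ∎

We can now answer the first question.

**Theorem 2.** *Suppose that (3) holds, together with either (5) or (6). Then $P_{RS}$ satisfies (2), in every dimension.*

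**Proof.** We verify the descent property.

Assume (6), and let $L$ bound its left side strictly. Choose $\ell\in(0,\delta/2]$ so small that $\theta=e^{-4L\ell}>\sqrt{1-1/k}$. For large $|x|$, the ratio $|\nabla U|/|\nabla U(x)|$ lies between $e^{-2L\ell}$ and $e^{2L\ell}$ on $B(x,2\ell)$. Follow $-\mathbf n$ from $x$ for a distance $\ell$, reaching a point $p$. Then
$$U(p)\le U(x)-\ell e^{-2L\ell}|\nabla U(x)|,$$
and so $U<U(x)$ on $B(p,\theta\ell)$. Let $w$ be the projection of $p-x$ onto the axis of its largest coordinate in absolute value. Then $|x+w-p|\le\ell\sqrt{1-1/k}$, and we may take $r=\ell(\theta-\sqrt{1-1/k})$.

Now assume (5). Near each distant point, the contour contains a graph over a tangent disc of fixed radius, with uniformly bounded second derivatives. Suppose that $|x_j|\to\infty$, $|x_j-y_j|\to0$, $\mathbf n(x_j)\to\nu$ and $\mathbf n(y_j)\to\nu'\ne\pm\nu$. Magnify about $x_j$ by the factor $|x_j-y_j|^{-1/2}$. The graphs through $x_j$ and $y_j$ then converge locally in $C^1$ to two transversal hyperplanes. So for large $j$ they meet transversally. This is impossible, since both are normal to $\mathbf n$.

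It follows that, for some $\ell\in(0,\delta]$ and all large $|x|$, the field $\mathbf n$ stays within $1/(2\sqrt k)$ of $\pm\mathbf n(x)$ on $B(x,\ell)$. By continuity the sign is $+$. Hence $U(x+z)<U(x)$ whenever $|z|<\ell$ and $z\cdot\mathbf n(x)<-|z|/(2\sqrt k)$. Choose $w$ of length $\ell/2$ on a coordinate axis, with $w\cdot\mathbf n(x)\le-\ell/(2\sqrt k)$. Both inequalities on $z$ then hold throughout $B(w,r)$, where $r=\ell/(8\sqrt k)$. ∎

## 4. Bounded mean curvature.

**Theorem 3.** *Suppose that (3) and (7) hold.*

*(a) If $k\le7$, then $P_{RS}$ satisfies (2).*

*(b) If $k=8$ and (4) also holds, then $P_{RS}$ satisfies (2).*

*(c) In every dimension, $P_M$ satisfies (2).*

We recall what we need about sets of locally finite perimeter. The boundary $\partial E$ means the support of the perimeter measure, and an *interior point* is one having a neighbourhood contained in $E$ up to a null set. The set $E$ is a *$\Lambda$-minimiser* in a ball $B$ if
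$$\operatorname{Per}(E;B)\le\operatorname{Per}(E';B)+\Lambda|E\triangle E'|$$
whenever $E\triangle E'$ is relatively compact in $B$. It is a *minimiser* if this holds with $\Lambda=0$ in every ball. A boundary point is *regular* if, near it, $\partial E$ is a smooth hypersurface with $E$ on one side. The following facts are due principally to De Giorgi, Federer and Simons; see Maggi (2012, Chapters 21 and 26–28).

(F1) If $E_j$ is a $\Lambda_j$-minimiser in $B_j$, and $\Lambda_j\to0$, then a subsequence converges in $L^1_{\rm loc}$ to a minimiser $E$. Along it, every limit point of a sequence $y_j\in\partial E_j$ lies in $\partial E$.

(F2) Regular points are dense in the boundary of a minimiser. There are no singular points if $k\le7$, and they are isolated if $k=8$.

(F3) If $E$ is a minimiser and $0\in\partial E$, then some sequence of magnifications of $E$ converges in $L^1_{\rm loc}$ to a minimising cone $K$ with $0\in\partial K$. If $K$ is a half-space, then $0$ is a regular point of $E$.

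For part (b) we also use a lemma. It is the classical step by which the Bernstein theorem gains one dimension (cf. De Giorgi, 1965), and we include a proof.

**Lemma 4.** *Let $K\subset\mathbf R^8$ be a minimising cone with $0\in\partial K$. Suppose that, for some unit vector $e$, we have $\int_K e\cdot\nabla\varphi\ge0$ for all smooth compactly supported $\varphi\ge0$. Then $K$ is a half-space.*

**Proof of Lemma 4.** By (F2) and dilation invariance, only the origin can be singular. So $\Sigma=\partial K\cap S^7$ is a closed minimal hypersurface of the sphere. If $\nu$ is the outer normal, the hypothesis says that $\omega=e\cdot\nu\ge0$. The Jacobi equation on the cone reduces to
$$\Delta_\Sigma\,\omega+|\mathrm{II}|^2\omega=0,$$
where $\mathrm{II}$ is the second fundamental form. Integrating over $\Sigma$ gives $|\mathrm{II}|^2\omega=0$, and then $\omega$ is constant on each component.

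If $\omega\equiv0$, then $K$ is invariant under translation along $e$. The origin is then regular, so $K$ is a half-space. Otherwise some component has $\mathrm{II}=0$, and is an equator. Any other component would lie in an open hemisphere. This is impossible, because linear functions have mean zero on a closed minimal hypersurface of the sphere. ∎

**Proof of Theorem 3.** By Proposition 1, it suffices to verify the descent property. Suppose that it fails. Taking $R=j$ and $r=j^{-2}$, we obtain points $x_j$ with $|x_j|>j$ such that, for large $j$, the set
$$E_j=\{y:\ U(x_j+y/j)<U(x_j)\}$$
contains no ball $B(w,1/j)$ with $w\in\bigcup_i\mathcal X_i$ and $|w|\le1$.

Let $|H|\le\Lambda$ outside a compact set. For large $j$, the field $\mathbf n_j(y)=\mathbf n(x_j+y/j)$ is a $C^1$ unit vector field on $B_j$. It equals the outer normal on $\partial E_j$, and $|\operatorname{div}\mathbf n_j|\le\Lambda/j$. If $E_j\triangle E'$ is relatively compact in $B_j$, the divergence theorem therefore gives
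$$\operatorname{Per}(E_j;B_j)-\operatorname{Per}(E';B_j)\le\int(\mathbf 1_{E_j}-\mathbf 1_{E'})\operatorname{div}\mathbf n_j\le\frac\Lambda j\,|E_j\triangle E'|.$$
By (F1), we may assume that $E_j$ converges to a minimiser $E$, with $0\in\partial E$.

If $w$ is an interior point of $E$, then a small closed ball about $w$ misses $\partial E$. By (F1) it misses $\partial E_j$ for large $j$, and by $L^1$ convergence it then lies in $E_j$. We conclude that
$$\text{no }w\in\textstyle\bigcup_i\mathcal X_i\text{ with }|w|\le1\text{ is an interior point of }E. \tag{11}$$

In case (c) we have $\mathcal X_1=\mathbf R^k$, and (11) contradicts the existence of regular points near $0$.

In case (a), the origin is regular by (F2). Some coordinate axis is not tangent to $\partial E$ there. It passes through interior points of $E$ arbitrarily close to $0$, contradicting (11).

In case (b), we may assume that $x_j/|x_j|\to e$. The fields $\xi_j(y)=(x_j+y/j)/|x_j|$ converge to $e$ locally in $C^1$, and $\xi_j\cdot\mathbf n_j\ge0$ by (4). So for a test function $\varphi\ge0$ we have $\int_{E_j}\operatorname{div}(\varphi\xi_j)\ge0$ for large $j$. In the limit, $\int_Ee\cdot\nabla\varphi\ge0$. This inequality passes to magnifications of $E$, and hence to the cone $K$ in (F3). By Lemma 4, the origin is a regular point of $E$, and we finish as in case (a). ∎

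## 5. A counter-example in nine or more dimensions.

**Theorem 5.** *For every $k\ge9$ there is a positive $C^\infty$ density $\pi=e^{-U}$ on $\mathbf R^k$ with the following properties.*

*(a) As $|x|\to\infty$, we have $U(x)/|x|^2\to1/2$ and $H(x)\to0$. Also $x\cdot\nabla U(x)\ge|x|^2/4$ for large $|x|$.*

*(b) For every orthonormal basis of $\mathbf R^k$, and all increment densities satisfying (1), the random-scan hybrid sampler along that basis is not geometrically ergodic.*

In particular (3), (4) and (7) hold, so that $P_M$ is geometrically ergodic for this target.

The construction uses the quadratic form
$$Q(y)=2(y_1^2+y_2^2+y_3^2)-(y_4^2+\dots+y_8^2),\qquad y\in\mathbf R^8 .$$
The set $K=\{Q<0\}$ is a minimiser in $\mathbf R^8$. It belongs to the family of cones studied by Lawson (1972); this case is due to Simoes (1973), and explicit proofs are given by Davini (2004) and Liu (2017).

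Write $\bar x$ for the first eight coordinates of $x\in\mathbf R^k$. Call an orthonormal basis $(d_1,\dots,d_k)$ *blocked* if
$$Q(\bar d_i)\ge1/(2k),\qquad 1\le i\le k.$$
The form $x\mapsto Q(\bar x)$ has trace $6-5=1$, and every symmetric matrix is orthogonally similar to one with constant diagonal. So some basis has all $Q(\bar d_i)=1/k$, and the blocked bases form a set with non-empty interior.

We cannot use $\partial K$ itself as a contour, since it is singular. We shall instead build smooth graphs over $\mathbf R^8$ which have bounded mean curvature and are nearly vertical along $\partial K$. The idea of such graphs comes from Bombieri, De Giorgi and Giusti (1969); see also Simon (1989). We obtain ours from a capillarity equation on a torus, which is a regularised form of the total variation problem of Rudin, Osher and Fatemi (1992).

Let $\mathbf T=\mathbf R^8/(6\mathbf Z)^8$. Take a smooth function $\psi$ with $\psi=0$ on $[0,1]$, $\psi'>0$ on $(1,\infty)$, and $\psi(2)>1$. Set
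$$E=\{y\ne0:\ Q(y)/|y|^2+\psi(|y|)<0\}\subset B_2,$$
and regard $E$ as a subset of $\mathbf T$. It agrees with $K$ in $B_1$. Its boundary is smooth away from $0$, since the defining function has non-zero gradient on its zero set. Two lemmas prepare for the proof of Theorem 5.

**Lemma 6.** *There is $\Lambda\in(0,\infty)$ such that every smooth function $v$ on $\mathbf T$ satisfies*
$$\int|\nabla v|\ge\operatorname{Per}(E)-\Lambda\|v-\mathbf 1_E\|_1 .$$

**Proof.** Let $\zeta$ be smooth, with $0\le\zeta\le1$, equal to $1$ on $B_{1/2}$, and supported in $B_{3/4}$. Put
$$v_1=\zeta v+(1-\zeta)\mathbf 1_E,\qquad v_2=(1-\zeta)v+\zeta\mathbf 1_E.$$
By the product rule, their total variations satisfy
$$\mathrm{TV}(v_1)+\mathrm{TV}(v_2)\le\int|\nabla v|+\operatorname{Per}(E)+2\|\nabla\zeta\|_\infty\|v-\mathbf 1_E\|_1 .$$
For $0<t<1$, the set $\{v_1>t\}$ differs from $E$ only in $B_{3/4}$. Since $K$ is a minimiser, the coarea formula gives $\mathrm{TV}(v_1)\ge\operatorname{Per}(E)$.

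Next, choose a smooth field $\xi$ on $\mathbf T$ with $|\xi|\le1$, equal to the outer normal on $\partial E\setminus B_{1/4}$. Since $v_2=\mathbf 1_E$ on $B_{1/2}$,
$$\mathrm{TV}(v_2)-\operatorname{Per}(E)\ge-\int\xi\cdot D(v_2-\mathbf 1_E)=\int(v_2-\mathbf 1_E)\operatorname{div}\xi\ge-\|\operatorname{div}\xi\|_\infty\|v-\mathbf 1_E\|_1 .$$
The three inequalities together give the result. ∎

Write $\mathcal Mf=\operatorname{div}\big(\nabla f/\sqrt{1+|\nabla f|^2}\big)$ for the mean curvature operator, and set $\mu=2\Lambda+3$.

**Lemma 7.** *For every $\eta\in(0,1/2)$ there is a smooth function $f_\theta(y)$ of $(\theta,y)\in[0,1]\times\mathbf T$, with $f_0=0$ and $|\mathcal Mf_\theta|\le\mu$, having the following property. For every blocked basis there is $y_*\in B_1$ such that, for each $i$,*
$$f_1(y_*+s\bar d_i)\le f_1(y_*)-2$$
*for all $s\in[-\frac12,\frac12]$ outside a set of measure at most $3\eta$.*

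**Proof.** Let $0<\epsilon\le1/12$, to be chosen later. Take a smooth $g$ on $\mathbf T$ with $0\le g\le\mu$ and $\|g-\mu\mathbf 1_E\|_1\le\epsilon$. We solve
$$\mathcal Mf_\theta=\epsilon f_\theta-\theta g\quad\text{on }\mathbf T. \tag{12}$$

*Existence.* By the maximum principle, a solution is unique and satisfies $0\le\epsilon f_\theta\le\mu$. Hence $|\mathcal Mf_\theta|\le\mu$.

To bound the gradient, write $\mathcal Mf=a^{ij}(\nabla f)f_{ij}$. Differentiate (12) in $y_l$, multiply by $f_l$, and sum over $l$. At a maximum of $|\nabla f|^2$ we have $f_lf_{lh}=0$ and $a^{ij}f_lf_{ijl}\le0$. So $\epsilon|\nabla f|^2\le\theta\,\nabla g\cdot\nabla f$ there, and $|\nabla f_\theta|\le\|\nabla g\|_\infty/\epsilon$ everywhere.

The equation is thus uniformly elliptic along solutions. The Hölder gradient estimate and the Schauder estimates (Gilbarg and Trudinger, 2001, Chapters 13 and 6) then bound all derivatives, uniformly in $\theta$. The linearisation $h\mapsto\partial_i(a^{ij}h_j)-\epsilon h$ is invertible between the usual Hölder spaces. Starting from $f_0=0$, the continuity method gives a solution for every $\theta\in[0,1]$, and the implicit function theorem shows that it is jointly smooth in $(\theta,y)$.

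*The solution is steep along $\partial E$.* Put $u=\epsilon f_1$ and $v=\phi(u)$. Here $\phi$ is smooth, with $0\le\phi'\le2$, and it equals $0$ on $(-\infty,\Lambda+1]$ and $1$ on $[\Lambda+2,\infty)$. We claim that
$$\|v-\mathbf 1_E\|_1\le(2|\mathbf T|+1)\,\epsilon. \tag{13}$$
The field $\xi=\nabla u/\sqrt{\epsilon^2+|\nabla u|^2}$ has $|\xi|\le1$, and $\operatorname{div}\xi=u-g$ by (12). Also $\xi\cdot\nabla u\ge|\nabla u|-\epsilon$, so that $\xi\cdot\nabla v\ge|\nabla v|-2\epsilon$. Integration by parts gives
$$\int|\nabla v|\le\int v(g-u)+2\epsilon|\mathbf T|,\qquad\int_E(g-u)\le\operatorname{Per}(E).$$
Combining these with Lemma 6, and replacing $g$ by $\mu\mathbf 1_E$, we obtain
$$\int(\mathbf 1_E-v)(\mu\mathbf 1_E-u)\le\Lambda\|v-\mathbf 1_E\|_1+(2|\mathbf T|+1)\epsilon .$$
At points of $E$ with $v<1$, we have $\mu-u\ge\Lambda+1$. At points outside $E$ with $v>0$, we have $u\ge\Lambda+1$. So the integrand is at least $(\Lambda+1)|\mathbf 1_E-v|$ everywhere, and (13) follows.

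*Choice of $y_*$.* For a blocked basis and $\eta\le|s|\le\frac12$, we have $Q(s\bar d_i)\ge\eta^2/(2k)$. So there is $r\in(0,\frac14)$, depending only on $\eta$ and $k$, such that $y+s\bar d_i\in B_1\setminus K$ for all such $s$ and all $y\in B_r$. On $O=K\cap B_r$, define
$$Z(y)=1-v(y)+\sum_{i=1}^k\int_{\eta\le|s|\le1/2}v(y+s\bar d_i)\,ds .$$
By Fubini's theorem, $\int_OZ\le(k+1)\|v-\mathbf 1_E\|_1$. By (13), we can fix $\epsilon$, independently of the basis, so that this is less than $\eta|O|/3$.

Choose $y_*\in O$ with $Z(y_*)<\eta/3$. Then $v(y_*)>2/3$. By Markov's inequality, $v(y_*+s\bar d_i)<1/3$ for all $\eta\le|s|\le\frac12$ outside a set of measure at most $\eta$. For these $s$, the bounds on $\phi'$ give
$$f_1(y_*)-f_1(y_*+s\bar d_i)\ge\frac1{6\epsilon}\ge2 .$$
The interval $|s|<\eta$ accounts for the remaining $2\eta$. ∎

**Proof of Theorem 5.** For each $j\ge2$, take $f$ from Lemma 7 with $\eta=j^{-2}$, regard it as periodic on $\mathbf R^8$, and set
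$$F_j(\theta,y)=j\,f_\theta(y/j).$$
For fixed $j$, all derivatives of $F_j$ are bounded. Moreover $F_j(0,\cdot)=0$ and $|\mathcal MF_j(\theta,\cdot)|\le\mu/j$.

Let $e=(0,\dots,0,1)\in\mathbf R^k$. Since $k\ge9$, we have $\bar e=0$. Let $\zeta:\mathbf R^k\to[0,1]$ be smooth, equal to $1$ on $B_1$ and to $0$ outside $B_2$. Let $(\Theta_j)$ be a dense sequence in the orthogonal group. For large numbers $R_j$ and $D_j$, define
$$G_j(x)=F_j\Big(\zeta\Big(\frac{x-D_je}{R_j}\Big),\,\bar x\Big),\qquad T(x)=\sqrt{1+|x|^2}-\sum_{j\ge2}G_j(\Theta_jx).$$
The function $G_j$ vanishes outside $B(D_je,2R_j)$. We require that $R_j\ge2j$, and that the shells $\{\,\big||x|-D_j\big|\le2R_j\}$ be disjoint and tend to infinity.

Consider the $j$th ball, using $\Theta_jx$ as coordinates. Keep $j$ fixed, and let $R_j\to\infty$ and $D_j/R_j\to\infty$. Then, uniformly on the ball, $x/|x|=e+o(1)$ and
$$\nabla T=e-(\nabla_yF_j,0)+o(1),\qquad\nabla^2T=-(\nabla_y^2F_j\oplus0)+o(1).$$
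The leading term of $\nabla T$ is bounded and has length at least $1$. It follows that
$$\operatorname{div}\frac{\nabla T}{|\nabla T|}=-\mathcal MF_j+o(1),\qquad\frac{x\cdot\nabla T}{|x|}=1+o(1),\qquad\frac T{|x|}=1+o(1).$$
We may therefore choose $R_j$ and $D_j$ successively so that, on the $j$th ball,
$$\Big|\operatorname{div}\frac{\nabla T}{|\nabla T|}\Big|\le\frac{\mu+1}j,\qquad x\cdot\nabla T\ge\frac{|x|}2,\qquad\Big|\frac T{|x|}-1\Big|\le\frac1j,\qquad T\ge1 .$$

Set $U=T^2/2+\text{const}$, with the constant chosen to normalise $\pi$. Then $U$ and $T$ have the same contours. Outside the balls, $\pi$ is proportional to the standard Gaussian density and $H=(k-1)/|x|$. This proves (a).

For (b), fix an orthonormal basis. For infinitely many $j$, its image $(d_1,\dots,d_k)$ under $\Theta_j$ is blocked. Take such a $j$, and the corresponding point $y_*$ from Lemma 7. In the coordinates $\Theta_jx$, let
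$$x_*=D_je+(jy_*,0).$$
For $|s|\le j/2$, the cut-off equals $1$ at $x_*+sd_i$. Since $\sqrt{1+|x|^2}$ is $1$-Lipschitz,
$$T(x_*+sd_i)-T(x_*)\ge-\frac j2+j\Big[f_1(y_*)-f_1\Big(y_*+\frac sj\bar d_i\Big)\Big].$$
By Lemma 7 this is at least $j$, except on a set of $s$ of measure at most $3/j$. Since $T\ge1$, the same lower bound holds for the increment of $U$. So the probability that $P_i$ accepts a move from $x_*$ is at most
$$e^{-j}+\int_{|s|>j/2}q_i(s)\,ds+\frac3j\sup q_i ,$$
which tends to $0$ as $j\to\infty$.

The acceptance probabilities are continuous in $x$, and $\pi$ is positive. Hence the $\pi$-essential supremum of $P_{RS}(x,\{x\})$ equals $1$. An irreducible chain with this property, whose stationary distribution is not a point mass, cannot be geometrically ergodic (Roberts and Tweedie, 1996, Theorem 5.1). ∎

**Remarks.** The holding probability of the deterministic scan $P_1\cdots P_k$ also tends to $1$ at the points $x_*$, so Theorem 5 applies to that sampler too. The choice of cone matters. The more familiar Simons cone comes from a quadratic form of trace zero, which cannot be positive on every vector of an orthonormal basis.

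Under (3) and (4), Theorems 3 and 5 settle every dimension. If (4) is dropped, they settle every dimension except $k=8$, where we do not know whether (3) and (7) suffice for $P_{RS}$. Finally, Theorem 3 is proved by compactness, and gives no explicit value for $\rho$.
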